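# A Deterministic Active-Set Interior Point Method for Linear Programs with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic interior point method for linear programs with an $m\times n$ coefficient matrix of full row rank, under the assumption that the primal and the dual both have interior points. For integer data of length $L$, it finds a feasible pair with duality gap below $2^{-L}$ in $O(L\log n)$ iterations. Each iteration expresses its step through an active set of $O(m\log^4 n)$ of the $n$ dual constraints. For any fixed $\varepsilon>0$, an iteration uses
$$O\big((nm^{\omega-1}+nm^{4/3+\varepsilon})\log^{O(1)}n\big)$$
operations, where $\omega$ is an exponent of matrix multiplication. Operations are counted in the real-number model, with square roots, exponentials and logarithms at unit cost. To our knowledge, all earlier deterministic bounds linear in $L$ are at least of order $\min\{nm^{3/2},n^{\omega}\}L$.

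**Key words:** Linear programming, interior point method, active set strategy, deterministic algorithm.

## 1 Introduction

When a linear program has $m$ variables and $n\gg m$ inequality constraints, an interior point method spends most of its work on constraints that do not affect the solution. Tone [22] proposed to compute each step from an active subset of the constraints. His main theorem gives $O(\sqrt nL)$ iterations of $O(n^3)$ operations each. In that analysis the active set may grow to all $n$ constraints. Related strategies are due to Dantzig and Ye [12] and to Tits, Absil and Woessner [21].

Much better bounds are now known. The table lists operation counts, omitting the factor $L$ and subpolynomial factors.

| Method | Operations | Deterministic |
|---|---|---|
| Tone [22] | $n^{7/2}$ | yes |
| Vaidya [23] | $n^{3/2}m$ | yes |
| Vaidya [24] | $nm^2+m^{\omega+1}$ | yes |
| Lee and Sidford [16], with exact linear algebra | $nm^{\omega-1/2}$ | yes |
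| van den Brand [5], derandomizing [10] | $n^\omega$, plus further terms if $\omega$ is small | yes |
| van den Brand et al. [6] | $nm+m^{5/2}$ | no |
| Jiang, Kyng and Zöcklein [13] | $n^\omega$ | no |
| **This paper** | $nm^{\omega-1}+nm^{4/3+\varepsilon}$ | yes |

Deterministic strongly polynomial algorithms have also been announced (see [17]). Their bounds do not involve $L$ but have very high degree.

Our aim is to lower the deterministic bound by an active set strategy. The first four bounds in the table are at least $nm^{3/2}$, however fast matrices can be multiplied. This is the cost of reading the coefficient matrix $\sqrt m$ times, and our bound is polynomially smaller. The comparison with $n^\omega$ depends on $\omega$.

- With $\omega=2.372$ [2], our bound is $nm^{1.372}$. This is smaller than $n^{2.372}$ by the factor $(n/m)^{1.372}$.
- With the recently announced exponent $9/4$ [19], our bound is $nm^{4/3+\varepsilon}$. For small $\varepsilon$, this is smaller than $n^{9/4}$ when $n\ge m^{a}$ for a fixed $a>16/15$.

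The randomized method of [6] remains faster when $n\ge m^{7/6}$.

The closest earlier work is [13]. Like that paper, we take long steps, confine each step to an $\ell_1$ ball, and find it by mirror descent. Their inner method is randomized and works on an $n\times n$ matrix. Ours is deterministic and works on a tableau with one column per active constraint. Other ingredients are credited where they are used.

Section 2 states the problem and introduces weights for the constraints. Section 3 selects the active set. Section 4 reduces one step to a matrix game, and Section 5 solves the game. Section 6 gives the algorithm and its starting point. Section 7 proves the main theorem.

## 2 Problem and Weights

Let $A\in R^{m\times n}$ have columns $A_j$. We consider
$$\langle P\rangle\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \langle D\rangle\quad \max\{b^Ty: s=c-A^Ty\ge 0\}.$$
We write $e$ for the vector of ones, and $X,S,W$ for the diagonal matrices of $x,s,w$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|h\|_H=(h^THh)^{1/2}$. We assume the following.

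1. $A$ has full row rank.
2. A number $\Omega\ge2$ is known such that some feasible pair $(x^\circ,y^\circ,s^\circ)$ has all $x_j^\circ$ and $s_j^\circ$ in $[1/\Omega,\Omega]$. The pair itself need not be known.

If the data are integers of total length $L$ and both programs have interior points, we may take $\Omega=2^{O(L)}$. To see this, apply Cramer's rule to optimal vertices of $\max\{t:Ax=b,\ x\ge te,\ t\le1\}$ and $\max\{t:c-A^Ty\ge te,\ t\le1\}$.

An *operation* is an arithmetic operation, comparison, square root, exponential or logarithm on real numbers. We fix $\omega\in(2,3]$ such that two $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The inverse and Cholesky factor of a positive definite matrix then cost $O(m^\omega)$ as well [7]. We also fix $\varepsilon>0$, and constants may depend on $\omega$ and $\varepsilon$. Put
$$\ell=\lceil\log_2 4n\rceil,\qquad \gamma=\frac1{4000\ell^2},\qquad \alpha=\frac1{8\ell}.$$
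The notation $\tilde O$ hides a fixed power of $\ell$.

Any two pairs satisfying the equality constraints have $(x-x')^T(s-s')=0$, that is,
$$x^Ts'+x'^Ts=x^Ts+x'^Ts'. \tag{2.1}$$

For $x,w>0$, let $H=AX^2W^{-1}A^T$. We call $w$ *admissible* for $x$ if
$$w_j\ge m/n\quad\text{and}\quad x_j\|A_j\|_{H^{-1}}\le w_j\qquad(j=1,\dots,n). \tag{2.2}$$
The second condition says that $x_j|A_j^Th|\le w_j\|h\|_H$ for all $h$. It is a one-sided version of the equation defining $\ell_1$ Lewis weights. Part (c) below uses the iteration of Cohen and Peng [11].

**Lemma 1**

*(a) The vector $e$ is admissible for every $x>0$.*

*(b) Let $w$ be admissible for $x$, and let $x'_j=\lambda f_jx_j$ with $\lambda>0$ and $f_j\ge1$. Then $(f_jw_j)_j$ is admissible for $x'$.*

*(c) From an admissible $w$ with $e^Tw\le (2n)^{O(1)}$, we can compute an admissible $w'\le w$ with $e^Tw'\le4m$ in $\tilde O(nm^{\omega-1})$ operations.*

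*Proof.* Part (a) follows from $x_j^2A_jA_j^T\preceq AX^2A^T$. In (b), the new matrix satisfies $H'\succeq\lambda^2H$, which gives (2.2).

For (c), replace $w_j$ by $\max\{m/n,\ x_j\|A_j\|_{H^{-1}}\}$. This costs $O(nm^{\omega-1})$. No weight increases, so $H$ does not decrease and the new weights are admissible. We have $\sum_jx_j^2\|A_j\|^2_{H^{-1}}/w_j=m$. By the Cauchy–Schwarz inequality, $t=e^Tw/m$ is therefore replaced by at most $1+\sqrt t$. This is at most $3t/4$ when $t\ge4$, so $O(\ell)$ repetitions suffice. □

We call $(x,y,s,w)$ *$\mu$-centered* if $(x,y,s)$ is an interior feasible pair, $w$ is admissible for $x$, and
$$e^Tw\le4m,\qquad x^Ts\le m\mu,\qquad x_js_j\ge\gamma\mu\,w_j^{1-1/\ell}\quad(j=1,\dots,n). \tag{2.3}$$
Weighted centrality, and the use of an exponent slightly below one, come from Lee and Sidford [16]. Since $2^{-\ell}\le w_j\le2^\ell$, we have
$$w_j/2\le w_j^{1-1/\ell}\le2w_j. \tag{2.4}$$

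## 3 Active Set Strategy

In Sections 3–5 we fix a $\mu$-centered point. Write $H=CC^T$ and put $v_j=(x_j/w_j)C^{-1}A_j$. Then
$$\|v_j\|\le1,\qquad\sum_jw_jv_jv_j^T=I. \tag{3.1}$$

We want a few indices that approximately reproduce the first and second moments of these vectors. Selection problems of this kind are treated in [4, 20]. To solve ours in $\tilde O(nm^{\omega-1})$ operations, we repeatedly halve a list. Each halving combines a derandomized walk, as in [3], with the matrix potential of [25, 26].

A *list* consists of $g$ groups of $k$ items each. An item is either an index $j$, standing for $v_j$, or a blank, standing for $0$. The moments of the list are
$$\bar v=\frac1k\sum_{\rm items}v,\qquad P=\frac1k\sum_{\rm items}vv^T.$$
Let $k$ be even, and split each group $G$ into halves $G^+$ and $G^-$. Define
$$d_G=\frac1k\Big(\sum_{G^+}v-\sum_{G^-}v\Big),\qquad D_G=\frac1k\Big(\sum_{G^+}vv^T-\sum_{G^-}vv^T\Big).$$
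Given signs $\theta_G=\pm1$, keep the corresponding half of each group. The moments of the new list are $\bar v+\sum\theta_Gd_G$ and $P+\sum\theta_GD_G$.

**Lemma 2** *Suppose that $P\preceq UI$, where $1\le U=\tilde O(1)$, and that $g=\tilde O(m)$ and $gk=\tilde O(n)$. Put $\lambda=\ln(8ngU)$. In $\tilde O(nm^{\omega-1})$ operations we can find signs such that*
$$\Big\|\sum_G\theta_GD_G\Big\|\le6\sqrt U\lambda,\qquad\Big|v_j^T\sum_G\theta_Gd_G\Big|\le17U\lambda^2\quad(j=1,\dots,n).$$

*Proof.* Let $P_G$ be the contribution of $G$ to $P$, and let $c_{jG}=v_j^Td_G$. Clearly $-P_G\preceq D_G\preceq P_G$. Convexity of the square, for matrices and for numbers, gives $D_G^2\preceq P_G$ and $c_{jG}^2\le v_j^TP_Gv_j$. Write $D_\xi=\sum\xi_GD_G$. Then
$$\|D_\xi\|\le U\ \text{ for }\|\xi\|_\infty\le1,\qquad\sum_GD_G^2\preceq UI,\qquad\sum_Gc_{jG}^2\le U. \tag{3.2}$$

*The walk.* Let $a=\lceil\sqrt U\rceil$. Start from $\theta=0$, and call $G$ *live* while $|\theta_G|<1$. Put
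$$Z=\frac{D_\theta}{3\sqrt U},\qquad\Phi=\operatorname{tr}\cosh Z,\qquad\Psi=\sum_G(1-\theta_G^2).$$
Let $Y$ be a Taylor polynomial of $\cosh Z$ such that $(1-\frac1{4a^2})\cosh Z\preceq Y\preceq\cosh Z$. Choose $\xi_G=\pm1$ on the live groups, and $\xi_G=0$ on the others, so that
$$\frac{\operatorname{tr}(YD_\xi^2)}{U\operatorname{tr}Y}+\frac1{2n}\sum_j\cosh\Big(\frac{\sum_G\xi_Gc_{jG}}{\sqrt U}\Big)\le2. \tag{3.3}$$
For independent random signs, (3.2) bounds the expectation of the left side by $1+\frac12\exp(1/2)<2$. Hence the method of conditional expectations finds such a $\xi$.

Let $\Phi_\pm$ and $\Psi_\pm$ be the values at $\theta\pm\xi/a$. The matrix $Z'=D_\xi/(3a\sqrt U)$ has norm at most $1/3$, so $\cosh Z'\preceq I+Z'^2$. The Golden–Thompson inequality states that $\operatorname{tr}\exp(Z_1+Z_2)\le\operatorname{tr}(\exp Z_1\exp Z_2)$ for symmetric matrices. Together with $\cosh Z\preceq2Y$ and (3.3), it gives
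$$\frac{\Phi_++\Phi_-}2\le\operatorname{tr}(\cosh Z\cosh Z')\le\Big(1+\frac1{2a^2}\Big)\Phi.$$
Also $(\Psi_++\Psi_-)/2\le(1-a^{-2})\Psi$. By the inequality of arithmetic and geometric means, one of the two products $\Phi_\pm\Psi_\pm$ is at most $(1-\frac1{2a^2})\Phi\Psi$.

We compare the two products using Taylor polynomials of the accuracy above, and move to the point with the smaller computed value. This multiplies $\Phi\Psi$ by at most
$$\Big(1-\frac1{2a^2}\Big)\Big/\Big(1-\frac1{4a^2}\Big)\le1-\frac1{4a^2}.$$

Initially $\Phi\Psi=mg$. While a group is live, $\Psi\ge1/a$ and $\Phi\ge1$. The walk therefore ends after at most $4a^2\lambda+1\le17U\lambda$ steps. Until the last step, $\Phi\le amg$ and so $\|Z\|\le\lambda$. At the end $\|Z\|\le\lambda+1/3$, which proves the first bound. By (3.3), each step changes $\sum_G\theta_Gc_{jG}$ by at most $\sqrt U\ln(8n)/a\le\lambda$. This proves the second bound.

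*The cost.* All $c_{jG}$ come from one matrix product, of cost $\tilde O(nm^{\omega-1})$. Since $\|Z\|\le\lambda+1$, Taylor polynomials of degree $O(\lambda)$ suffice. There are $\tilde O(1)$ steps, so it remains to bound the cost of finding one $\xi$.

The conditional expectation of each hyperbolic cosine in (3.3) is the cosh of the partial sum, times the product of $\cosh(c_{jG}/\sqrt U)$ over the undecided live groups. These values can be maintained in $O(n)$ operations per sign.

The conditional expectation of $\operatorname{tr}(YD_\xi^2)$ depends on the next sign $\xi_G$ only through $2\xi_G\operatorname{tr}(YD_GD_<)$, where $D_<$ is the signed sum over the groups already decided. Process the groups in batches of $\lceil m/k\rceil$, and store the signed sum $D_{\rm old}$ over the earlier batches. For each batch, use matrix multiplication to compute $v^TD_{\rm old}Yv$ for all its items.

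If the batch has more than one group, it has fewer than $2m$ items. In that case we also form the two matrices with entries $v^Tv'$ and $v^TYv'$. Since
$$\operatorname{tr}(Yvv^Tv'v'^T)=(v^Tv')(v^TYv'),$$
the interactions within the batch then cost $O(m^2)$ in total. One more product updates $D_{\rm old}$. Altogether the batches cost $O((gk+m)m^{\omega-1})$. □

**Lemma 3** *In $\tilde O(nm^{\omega-1})$ operations we can find a primal feasible $\tilde x$ and an index set $\beta$ such that*
$$|\beta|=O(m\ell^4),\qquad\tilde x^Ts\le3m\mu,\qquad\Gamma_\beta:=A_\beta\tilde X_\beta^2A_\beta^T\succeq\Lambda^{-2}H, \tag{3.4}$$
*where $1\le\Lambda=O(\ell^7)$.*

*Proof.* Let $V=C_0\ell^4$ for a large integer constant $C_0$. Let $k$ be the least power of two with $k\ge n/m$. Take $n_j=\lceil Vkw_j\rceil\le2Vkw_j$ copies of each index $j$, and add blanks to fill $g=8Vm$ groups of size $k$. By (3.1), $VI\preceq P\preceq2VI$.

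For a list, let $\pi$ be the sum of $x_js_j/w_j$ over its nonblank items, divided by its group size. Initially $\pi\le2Vx^Ts$.

Apply Lemma 2 with $U=3V$ until each group has one item. This takes at most $\ell$ rounds. Since $\lambda=O(\ell+\ln C_0)$, we can fix $C_0$ so that $6\ell\sqrt U\lambda\le V/2$. Then $\frac V2I\preceq P\preceq UI$ holds throughout. In each round the change of $\pi$ is linear in $\theta$. Replacing $\theta$ by $-\theta$ if necessary, we ensure that $\pi$ does not increase.

Let $n'_j$ be the number of surviving copies of $j$, and put $\beta=\{j:n'_j\ge1\}$. Then
$$|\beta|\le g,\qquad\sum_jn'_jv_jv_j^T\succeq I,\qquad\sum_jn'_jx_js_j/w_j\le2Vx^Ts.$$
The total change of the first moment is $d=\sum_j(n'_j-n_j/k)v_j$, where $k$ is the initial group size. By Lemma 2, $|v_j^Td|=O(\ell^7)$ for all $j$. By (3.1), $d=\sum_jw_j(v_j^Td)v_j$. Hence
$$\sum_jn'_jv_j=\sum_jr_jw_jv_j,\qquad\text{where } r_j=\frac{n_j}{kw_j}+v_j^Td. \tag{3.5}$$
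Put $\Lambda=\max\{2V,\|r\|_\infty\}$ and
$$\tilde x_j=x_j\Big(1+\frac{n'_j/w_j-r_j}\Lambda\Big).$$
Multiplying (3.5) by $C$ gives $A\tilde x=b$. Moreover, $\tilde x_j\ge n'_jx_j/(\Lambda w_j)\ge0$ and $\tilde x^Ts\le3x^Ts$. Finally,
$$\Gamma_\beta\succeq\Lambda^{-2}C\Big(\sum_jn'_jv_jv_j^T\Big)C^T\succeq\Lambda^{-2}H.\qquad\square$$

We call $\beta$ the *active set* and put $N=|\beta|$. Since $\Gamma_\beta$ is nonsingular, $m\le N\le n$.

## 4 Primal and Dual Variables

Form the $n\times N$ tableau
$$M=\mu S^{-1}A^T\Gamma_\beta^{-1}A_\beta\tilde X_\beta. \tag{4.1}$$
This costs $\tilde O(nm^{\omega-1})$. For $z=(z^x,z^+,z^-,z^0)\in R^n\times R^N\times R^N\times R$, define
$$\begin{aligned}
x(z)&=14m\mu\,S^{-1}z^x,\\
y(z)&=y-14m\mu\,\Gamma_\beta^{-1}A_\beta\tilde X_\beta(z^+-z^-),\qquad s(z)=c-A^Ty(z),\\
\rho(z)&=\tilde X_\beta A_\beta^T\Gamma_\beta^{-1}(Ax(z)-b),\\
F(z)&=\big(S^{-1}s(z),\,-\rho(z),\,\rho(z),\,0\big).
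\end{aligned}$$
The vector $\rho(z)$ measures primal infeasibility on the active set. Substitution gives $F(z)=q+Kz$, where
$$q=\begin{pmatrix}e\\M^TSx/\mu\\-M^TSx/\mu\\0\end{pmatrix},\qquad K=14m\begin{pmatrix}0&M&-M&0\\-M^T&0&0&0\\M^T&0&0&0\\0&0&0&0\end{pmatrix}.$$
Since $K$ is skew-symmetric,
$$\langle F(z),z-z'\rangle=\langle F(z'),z-z'\rangle, \tag{4.2}$$
$$14m\mu\,\langle F(z),z\rangle=s^Tx(z)+x^Ts(z)-x^Ts. \tag{4.3}$$

The step must improve centrality on the set $J=\{j:x_js_j<2\gamma\mu w_j^{1-1/\ell}\}$. For $j\in J$, put
$$\varphi_j(z)=\max\{0,\ 8\ell-x_j(z)/x_j\}.$$
Let $\varphi(z)$ have these entries in the block of $z^x$, and zeros elsewhere. Each entry is convex in $z$. By (2.3) and (2.4), $\sum_{j\in J}x_js_j\le16\gamma m\mu$. Since $t(8\ell-t)\le16\ell^2$, every $z\ge0$ satisfies
$$0\le\varphi(z)\le8\ell e,\qquad\langle\varphi(z),z\rangle\le\frac{16\ell^2\cdot16\gamma}{14}\le\frac1{200}. \tag{4.4}$$

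Let $\Delta=\{z\ge0:e^Tz=1\}$. We call $\bar z\in\Delta$ *acceptable* if
$$\langle F(\bar z),\bar z-z'\rangle+\langle\varphi(\bar z),z'\rangle\le\frac1{100}\qquad\text{for all }z'\in\Delta. \tag{4.5}$$
Given such a point, put
$$\hat x=x(\bar z)-\tilde X_\beta\rho(\bar z)+\frac{\tilde x-x}{50},\qquad\hat y=y(\bar z),\qquad\hat s=s(\bar z). \tag{4.6}$$
Here $\tilde X_\beta\rho(\bar z)$ is extended by zeros outside $\beta$.

**Lemma 4** *If $\bar z$ is acceptable, then $A\hat x=b$, $\hat x\ge-x$, $\hat s\ge-s$ and $\hat x^T\hat s\le m\mu/2$. Moreover,*
$$\hat x_j/x_j+\hat s_j/s_j\ge8\ell-2\qquad(j\in J).$$

*Proof.* Let $(x^*,y^*,s^*)$ be an optimal pair. We first represent it by a vector $z^*\ge0$. Its first block is $Sx^*/(14m\mu)$. Its next two blocks are the positive and negative parts of $\tilde X_\beta(s^*-s)_\beta/(14m\mu)$. Then $x(z^*)=x^*$ and $y(z^*)=y^*$.

By (2.1), $s^Tx^*\le m\mu$ and $\tilde x^Ts^*\le\tilde x^Ts\le3m\mu$. The entries of the three blocks therefore sum to at most $(1+3+3)/14=1/2$. Choose the last entry so that $e^Tz^*=1/2$. We have $F(z^*)\ge0$ and $\langle F(z^*),z^*\rangle=0$. Thus (4.2) gives $\langle F(\bar z),\bar z-z^*\rangle\ge0$.

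Apply (4.5) with $z'$ equal to $z^*$ plus one half of each coordinate vector in turn. This gives
$$F(\bar z)\ge\varphi(\bar z)-e/50.$$
Hence $\hat s_j/s_j\ge\varphi_j(\bar z)-1/50$ for all $j$, and $\|\rho(\bar z)\|_\infty\le1/50$. The latter implies $\hat x\ge x(\bar z)-x/50$. All the coordinatewise claims follow. The equation $A\hat x=b$ follows from $A_\beta\tilde X_\beta\rho(\bar z)=Ax(\bar z)-b$.

Finally, apply (4.5) with $z'$ equal to the last coordinate vector. This gives $\langle F(\bar z),\bar z\rangle\le1/100$. By (2.1), (4.3) and (4.6),
$$\hat x^T\hat s=s^T\hat x+x^T\hat s-x^Ts\le\frac{14m\mu}{100}+\frac{2\,\tilde x^Ts}{50}\le\frac{m\mu}2.\qquad\square$$

Let $\nu\in\Delta$ have entries $1/(4n)$ in the first block, $1/(4N)$ in the next two, and $1/4$ in the last. Put $D=\operatorname{diag}(\nu)$ and $\kappa=28\Lambda/\gamma=\tilde O(1)$.

**Lemma 5** *The matrix $K$ has the following properties.*

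*(a) $\|D^{1/2}KD^{1/2}\|\le\kappa$.*

*(b) Every row of $KD^{1/2}$ has norm at most $\kappa\sqrt m$.*

*(c) Every entry of $K$ has absolute value at most $\kappa m$.*

*(d) Row $i$ and column $i$ each have at most $8nN\nu_i$ entries outside the zero blocks.*

*Proof.* Put $\kappa_0=2\Lambda/\gamma=\kappa/14$. By (3.4),
$$MM^T=\mu^2S^{-1}A^T\Gamma_\beta^{-1}AS^{-1}\preceq\Lambda^2\mu^2S^{-1}A^TH^{-1}AS^{-1}.$$
The right side is the Gram matrix of the vectors $(\Lambda\mu w_j/(x_js_j))\,v_j$. The scalar factors are at most $\kappa_0$, by (2.3) and (2.4). So (3.1) shows that the rows of $M$ have norm at most $\kappa_0$. Since $w_j\ge m/n$, it also gives $\|M\|\le\kappa_0\sqrt{n/m}$.

Now use $N\ge m$. The norm in (a) equals $14m\sqrt2\|M\|/(4\sqrt{nN})\le5\kappa_0$. In (b), a row of the first block has norm at most $14m\sqrt2\kappa_0/\sqrt{4N}\le10\kappa_0\sqrt m$. Any other row has norm at most $14m\|M\|/\sqrt{4n}\le7\kappa_0\sqrt m$. Part (c) follows from the bound on the rows of $M$, and (d) follows from the block sizes. □

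## 5 Inner Iteration

We now find an acceptable point. In this section we divide $F$, $K$ and $\varphi$ by $\kappa$ and keep their names. Thus Lemma 5 holds with $1$ in place of $\kappa$, and $0\le\varphi\le e$ on $\Delta$.

The method is a recursive form of mirror prox [18]. It uses the relaxed proximal steps of [9] and a retraction toward the base point, as in [1]. The cube root arises from charging work to the movement of the iterates, an idea used in [8, 14]. Here the movement decides which entries of $K$ are read.

For $z,z'\in\Delta$, put
$$\mathrm{KL}(z',z)=\sum_iz'_i\ln(z'_i/z_i),\qquad h(z',z)=\sum_i\big(\sqrt{z'_i}-\sqrt{z_i}\big)^2.$$
We use the standard facts that $\sqrt h$ is a metric, that $h$ is convex, and that
$$\tfrac14\|z'-z\|_1^2\le h(z',z)\le\mathrm{KL}(z',z). \tag{5.1}$$
For $z>0$, let $\operatorname{step}(z,g)$ be the point of $\Delta$ proportional to $(z_i\exp(-g_i))_i$. For $p=\operatorname{step}(z,g)$, direct calculation gives
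$$\langle g,p-z'\rangle=\mathrm{KL}(z',z)-\mathrm{KL}(z',p)-\mathrm{KL}(p,z). \tag{5.2}$$

**Lemma 6** *Let $a,z\in\Delta$ be positive, and let $0<\lambda\le1/2$. Let $a'\in\Delta$ be proportional to $u=(z_i^{1-\lambda}a_i^\lambda)_i$. Then $h(a',a)\le4h(z,a)$, and for all $z'\in\Delta$,*
$$\mathrm{KL}(z',a')\le\mathrm{KL}(z',z)+\lambda\,\mathrm{KL}(z',a)-\lambda h(z,a).$$

*Proof.* Each $u_i$ lies between $z_i$ and $a_i$, so $\|\sqrt u-\sqrt a\|^2\le h(z,a)$. The vector $\sqrt{a'}$ is the unit vector nearest to $\sqrt u$, so $\|\sqrt{a'}-\sqrt u\|\le\|\sqrt a-\sqrt u\|$. This proves the first claim.

Next, $u_i\le(1-2\lambda)z_i+2\lambda\sqrt{z_ia_i}$, so $e^Tu\le1-\lambda h(z,a)$. The second claim follows from
$$\mathrm{KL}(z',a')=(1-\lambda)\mathrm{KL}(z',z)+\lambda\mathrm{KL}(z',a)+\ln e^Tu.\qquad\square$$

**Lemma 7** *Fix $a\in\Delta$ and $0<\eta\le1$, and write $h(z)=h(z,a)$. Given $z\in\Delta$, we can compute a vector $K(z-a)-r(z)$ in*
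$$O\Big(n+nN\big(\eta+(\eta^2m\,h(z))^{1/3}\big)\Big)$$
*operations, where the error $r(z)$ satisfies*
$$\eta\,|\langle r(z),p-p'\rangle|\le\frac{h(z)+h(p)+h(p')}{150}\qquad(p,p'\in\Delta). \tag{5.3}$$

*Proof.* Put $\sigma=600\eta+600^2\eta^2m\,h(z)$. Call an index $i$ *light* if $\max\{z_i,a_i\}\le\nu_i/\sigma$, and *heavy* otherwise. In the product $K(z-a)$, omit every entry of $K$ whose row and column are both light. The heavy indices have total $\nu$-weight at most $\min\{1,2\sigma\}$. The cost bound follows from Lemma 5(d) and the inequality $\min\{1,t\}\le t^{1/3}$.

Let $u$ agree with $z-a$ on the light indices and vanish elsewhere. The error $r=r(z)$ agrees with $Ku$ on the light indices and vanishes elsewhere. Factoring $z_i-a_i$ as a difference of squares gives $\|D^{-1/2}u\|^2\le4h(z)/\sigma$. Parts (b) and (a) of Lemma 5 then give
$$\eta^2\|r\|_\infty^2\le\frac{4\eta^2m\,h(z)}\sigma\le\frac1{300^2},\qquad\eta^2\sum_ia_ir_i^2\le\frac{4\eta^2h(z)}{\sigma^2}\le\frac{h(z)}{300^2}.$$
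Write $p_i-a_i=2\sqrt{a_i}(\sqrt{p_i}-\sqrt{a_i})+(\sqrt{p_i}-\sqrt{a_i})^2$. By the Cauchy–Schwarz inequality,
$$\eta|\langle r,p-a\rangle|\le\frac{2\sqrt{h(z)h(p)}+h(p)}{300}\le\frac{h(z)+2h(p)}{300}.$$
Adding the same bound for $p'$ proves (5.3). □

Fix an integer $B\ge16$ with $\log_B4\le\varepsilon$, and put $T=3B$. The following procedure takes a positive $a\in\Delta$, a vector $f$ and a number $\eta\in(0,1]$.

**Procedure** $\operatorname{Prox}(a,f,\eta)$

1. If $\eta\le1/(4m)$, return $\operatorname{step}(a,\eta f)$.
2. Let $\tilde F(z)=f+K(z-a)-r(z)$, evaluated by Lemma 7 with these $a$ and $\eta$. Put $a_1=a$.
3. For $t=1,\dots,T$, compute
   - $p_t=\operatorname{Prox}(a_t,\tilde F(a_t),\eta/B)$;
   - $z_t=\operatorname{step}(a_t,(\eta/B)\tilde F(p_t))$;
   - the point $a_{t+1}\in\Delta$ proportional to $z_t^{1-1/T}a^{1/T}$, taken coordinatewise.
4. Return $\frac1T\sum_tp_t$.

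**Lemma 8** *Let $p=\operatorname{Prox}(a,f,\eta)$. There is a number $E\ge h(p,a)/48$ such that*
$$\eta\langle f+K(p-a),\,p-z'\rangle\le\mathrm{KL}(z',a)-E\qquad\text{for all }z'\in\Delta, \tag{5.4}$$
*and the call uses $O\big(nNm^{1/3+\varepsilon}(1+E)^{1/3}\big)$ operations.*

*Proof.* We define $E$ and prove (5.4) by induction on the depth of the recursion.

If $\eta\le1/(4m)$, then Lemma 5(c) and (5.1) give
$$\eta\langle K(p-a),p-z'\rangle\le\tfrac12\big(h(p,a)+h(z',p)\big).$$
Adding (5.2) proves (5.4) with $E=h(p,a)/2$.

Otherwise, put $F_a(z)=f+K(z-a)$, and let $E_t$ be the number attached to the $t$-th recursive call. The induction hypothesis at the point $z_t$, and identity (5.2), give
$$\frac\eta B\langle F_a(p_t)-r(a_t),p_t-z_t\rangle\le\mathrm{KL}(z_t,a_t)-E_t,$$
$$\frac\eta B\langle F_a(p_t)-r(p_t),z_t-z'\rangle=\mathrm{KL}(z',a_t)-\mathrm{KL}(z',z_t)-\mathrm{KL}(z_t,a_t).$$
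We add these two relations and sum over $t$. By skew-symmetry, $\langle F_a(p_t),p_t-z'\rangle$ is affine in $p_t$. The terms containing $F_a$ therefore sum to $3\eta\langle F_a(p),p-z'\rangle$.

To bound the other terms, put
$$h_1=\frac1T\sum_th(z_t,a),\qquad h_2=\frac1T\sum_th(p_t,a_t).$$
Lemma 6, the triangle inequality for $\sqrt h$, and the induction hypothesis with $T\ge48$ give
$$\frac1T\sum_th(a_t,a)\le4h_1,\qquad\frac1T\sum_th(p_t,a)\le8h_1+2h_2,\qquad h_2\le\sum_tE_t. \tag{5.5}$$
Lemma 6 with $\lambda=1/T$ also gives
$$\sum_t\big(\mathrm{KL}(z',a_t)-\mathrm{KL}(z',z_t)\big)\le2\,\mathrm{KL}(z',a)-h_1.$$
By (5.3) and (5.5), the terms containing $r$ contribute at most
$$\frac1{150B}\sum_t\big(h(a_t,a)+2h(p_t,a)+2h(z_t,a)+h(z',a)\big)\le\frac{22h_1+4h_2+\mathrm{KL}(z',a)}{50}.$$
Consequently,
$$3\eta\langle F_a(p),p-z'\rangle\le3\,\mathrm{KL}(z',a)-\frac12\Big(h_1+\sum_tE_t\Big).$$
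This is (5.4) with
$$E=\frac16\Big(h_1+\sum_tE_t\Big). \tag{5.6}$$
By convexity and (5.5), $h(p,a)\le8h_1+2h_2\le48E$.

It remains to count operations. By (5.5) and (5.6), each point $z$ at which a call evaluates its own $\tilde F$ has $h(z,a)\le48TE$. Since $T$ is a constant, Lemma 7 bounds the work of that call, apart from its recursive calls, by
$$O\Big(n+nN\big(\eta+(\eta^2mE)^{1/3}\big)\Big).$$

At depth $k$ below the given call there are $T^k$ calls, each with step length at most $B^{-k}$. By (5.6), their numbers sum to at most $6^kE$. By concavity, the cube roots of these numbers sum to at most $T^{2k/3}(6^kE)^{1/3}$. The work at depth $k$ is thus
$$O\Big(n\,3^kB^k+nN\big(3^k+54^{k/3}(mE)^{1/3}\big)\Big).$$
The recursion stops while $B^k\le4mB$. Since $54^{1/3}<4$ and $N\ge m$, the last expression is $O(4^knNm^{1/3}(1+E)^{1/3})$. The sum of $4^k$ over all depths is $O(m^{\log_B4})=O(m^\varepsilon)$. □

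**Lemma 9** *An acceptable point can be found in $\tilde O(nm^{4/3+\varepsilon})$ operations.*

*Proof.* Put $\eta=1/(40000\kappa)$, $T_0=\lceil\ell/\eta^2\rceil$ and $z_0=\nu$. For $t=1,\dots,T_0$, compute
$$p_t=\operatorname{Prox}(z_{t-1},F(z_{t-1}),2\eta),\qquad g_t=F(p_t)-\varphi(p_t),\qquad z_t=\operatorname{step}(z_{t-1},\eta g_t).$$
Here $F$ is evaluated exactly, at cost $O(nN)$. Let $E_t$ be the number given by Lemma 8. Adding (5.2) to one half of (5.4) at the point $z_t$, we obtain
$$\eta\langle g_t,p_t-z'\rangle\le\mathrm{KL}(z',z_{t-1})-\mathrm{KL}(z',z_t)-\tfrac12\mathrm{KL}(z_t,z_{t-1})-\tfrac12E_t+\eta\|p_t-z_t\|_1.$$
By (5.1), the last term is at most
$$2\eta\sqrt{48E_t}+2\eta\sqrt{\mathrm{KL}(z_t,z_{t-1})}\le\tfrac14E_t+\tfrac12\mathrm{KL}(z_t,z_{t-1})+194\eta^2.$$
Also $\mathrm{KL}(z',\nu)\le\ln4n\le T_0\eta^2$. Summing over $t$ gives
$$\eta\sum_t\langle g_t,p_t-z'\rangle+\frac14\sum_tE_t\le195\,T_0\eta^2\qquad(z'\in\Delta). \tag{5.7}$$

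Let $\bar z$ be the average of the $p_t$. After multiplication by $\kappa$, which restores the scale of Section 4, the average of $\langle g_t,p_t-z'\rangle$ is at most $195\eta\kappa\le1/200$. Now (4.2), (4.4) and the convexity of $\varphi$ give (4.5).

For the cost, take $z'=\bar z$ in (5.7). The terms containing $F$ sum to zero by (4.2), and $|\langle\varphi(p_t),p_t-\bar z\rangle|\le2$. Hence $\sum_tE_t=O(T_0)$. By Lemma 8, the total cost is $O(T_0nNm^{1/3+\varepsilon})=\tilde O(nm^{4/3+\varepsilon})$. □

## 6 Algorithm

One iteration, starting from a $\mu$-centered point $(x,y,s,w)$, consists of the following steps.

**Algorithm A**

1. Select $\beta$ and $\tilde x$ by Lemma 3, and form the tableau (4.1).
2. Find an acceptable $\bar z$ by Lemma 9, and compute $(\hat x,\hat y,\hat s)$ from (4.6).
3. Put $(x',y',s')=(1-\alpha)(x,y,s)+\alpha(\hat x,\hat y,\hat s)$ and $\mu'=(1-\alpha/2)\mu$.
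4. Put $f_j=x'_j/((1-2\alpha)x_j)$. Apply Lemma 1(c) to $x'$ and the weights $(f_jw_j)_j$, and call the result $w'$.

To obtain a centered starting point, we use the familiar artificial problem (see [15]), adapted to the weights. From here on, $\ell$, $\gamma$ and $\alpha$ refer to this problem, which has $m+2$ rows and $n+2$ columns.

Replace $c$ by its projection on the null space of $A$, which only translates $y$. Let $\bar x$ be the least-norm solution of $Ax=b$. Then $\|c\|$ and $\|\bar x\|$ are at most $\sqrt n\,\Omega$. Put
$$Q=64n(n+2)\Omega^3/\gamma,\qquad x^0=Qe.$$
By Lemma 1, compute weights $w^0$ that are admissible for $x^0$ and the original matrix $A$, with $e^Tw^0\le4m$. Put
$$s^0=Q\frac nm\,w^0,\qquad u=x^0-\bar x,\qquad d=s^0-c,\qquad\Theta=(x^0)^Ts^0.$$
Then
$$nQ^2\le\Theta\le4nQ^2,\qquad0\le u_j\le2Q,\qquad0\le Qd_j\le2\Theta w^0_j/m. \tag{6.1}$$

The artificial problem is to minimize $c^Tx+\Theta x_{n+1}$ over nonnegative variables, subject to
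$$Ax-(Au)x_{n+1}=b,\qquad d^Tx+x_{n+2}=d^Tx^0+\Theta. \tag{6.2}$$
Its matrix has full row rank. With dual variables $(y,-t)$, its slacks are
$$s=c-A^Ty+td,\qquad s_{n+1}=\Theta+u^TA^Ty,\qquad s_{n+2}=t.$$

We start from the primal point $(x^0,1,\Theta)$, the dual point $y=0$, $t=1$, and $\mu=3\Theta/(m+2)$. The starting weights are obtained by applying Lemma 1(c) to $(9w^0,1,1)$.

Given a tolerance $\delta\in(0,1]$, we repeat Algorithm A on (6.2) until $(m+2)\mu<\delta$. We then output
$$(x-x_{n+1}u,\ \ y,\ \ s-td). \tag{6.3}$$

## 7 Convergence

**Lemma 10** *An iteration of Algorithm A takes a $\mu$-centered point to a $\mu'$-centered point in $\tilde O(nm^{\omega-1}+nm^{4/3+\varepsilon})$ operations.*

*Proof.* In this proof, $m$ and $n$ are the dimensions of the problem to which the iteration is applied. The equality constraints are preserved. The duality gap $c^Tx-b^Ty$ is linear, so Lemma 4 gives $x'^Ts'\le m\mu'$.

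Write $x'_j=(1-2\alpha)f_jx_j$ and $s'_j=(1-2\alpha)g_js_j$. By Lemma 4,
$$f_j\ge1+\alpha(1+\hat x_j/x_j)\ge1,\qquad g_j\ge1+\alpha(1+\hat s_j/s_j)\ge1.$$
So the new pair is interior, and $(f_jw_j)_j$ is admissible for $x'$ by Lemma 1(b).

Since $(1-2\alpha)^{2\ell}\ge1-4\alpha\ell=1/2$,
$$\frac{x'_js'_j}{(f_jw_j)^{1-1/\ell}}=(1-2\alpha)^2f_j^{1/\ell}g_j\,\frac{x_js_j}{w_j^{1-1/\ell}}\ge\Big(\frac{f_jg_j}2\Big)^{1/\ell}\frac{x_js_j}{w_j^{1-1/\ell}}.$$
For $j\notin J$, the right side is at least $\gamma\mu$ by the definition of $J$. For $j\in J$, Lemma 4 gives
$$f_jg_j\ge f_j+g_j-1\ge1+8\alpha\ell=2,$$
so the same bound holds. Decreasing the weights in Step 4 preserves it.

By (2.1), $x'_js_j\le2m\mu$, whereas $x_js_j\ge\gamma m\mu/(2n)$. Thus $f_j\le8n/\gamma$, and Lemma 1(c) applies. The cost follows from Lemmas 1, 3 and 9. □

**Lemma 11** *The starting point is $\mu$-centered for (6.2).*

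*Proof.* The point is interior feasible, with slacks $(s^0,\Theta,1)$ and gap $3\Theta=(m+2)\mu$.

We check that $(9w^0,1,1)$ is admissible. All its entries are at least $(m+2)/(n+2)$. A column of weight one always satisfies the second condition of (2.2). For the other columns, put $\|v\|_*^2=\sum_{j\le n}Q^2v_j^2/w_j^0$. By (6.1), $\|d\|_*\le4\Theta$. Let $H'$ be the matrix $H$ of the artificial problem at these weights. For $h'=(h,\tau,)\in R^m\times R$, with $\tau$ the component along the last equation of (6.2), we have
$$\|h'\|_{H'}^2\ge\tfrac19\|A^Th+\tau d\|_*^2+\Theta^2\tau^2.$$
The admissibility of $w^0$ and (6.1) now give
$$Q|A_j^Th+\tau d_j|\le w_j^0\big(\|A^Th\|_*+2\Theta|\tau|\big)\le w^0_j\big(\|A^Th+\tau d\|_*+6\Theta|\tau|\big)\le9w_j^0\|h'\|_{H'}.$$

The row count stated in Section 6 needs a correction: system (6.2) has $m+1$ equations, not $m+2$. Accordingly, **the starting value is $\mu=3\Theta/(m+1)$ and the stopping rule is $(m+1)\mu<\delta$**, and these values are used from now on. The gap is then $(m+1)\mu$, as (2.3) requires. The weights are at least $(m+1)/(n+2)$, as (2.2) requires.

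Finally, $x_j^0s_j^0\ge\Theta w_j^0/(4m)\ge\mu(9w_j^0)/108$ for $j\le n$. The last two products equal $\Theta\ge\mu/2$. Lemma 1(c) only decreases the weights, so (2.4) and $\gamma\le1/216$ give (2.3). □

**Lemma 12** *The output (6.3) is an interior feasible pair for $\langle P\rangle$ and $\langle D\rangle$, with duality gap less than $\delta$.*

*Proof.* The equality constraints hold by construction. Let $G\le(m+1)\mu<\delta\le1$ be the final gap of the artificial problem.

Consider any feasible pair $(x',y',s')$ of the original problem with all $x'_j,s'_j\le n\Omega^3$. It extends to a feasible pair of (6.2) with the same gap. Indeed, put $x'_{n+1}=s'_{n+2}=0$. By (6.1),
$$x'_{n+2}=\Theta+d^T(x^0-x')\ge\Theta,\qquad s'_{n+1}=\Theta+u^T(c-s')\ge\Theta-4n^2Q\Omega^3\ge\Theta/2.$$
This applies to the pair of Assumption 2. It also applies to an optimal pair, because (2.1) gives $(x^*)^Ts^\circ+(x^\circ)^Ts^*\le n\Omega^2$.

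Apply (2.1) to the final point and the extended optimal pair. We get $\Theta x_{n+1}/2+\Theta t\le G$. By (6.1) and $w^0_j\le4m$,
$$0\le x_{n+1}u_j\le8G/Q,\qquad0\le td_j\le8G/Q.$$

Next apply (2.1) to the final point and the extension of $(x^\circ,y^\circ,s^\circ)$. We get $x_j,s_j\le\Omega(1+n\Omega^2)\le2n\Omega^3$ for $j\le n$. Centrality gives $x_js_j\ge\gamma G/(2(n+2))$. Therefore
$$x_j,\ s_j\ge\frac{\gamma G}{4n(n+2)\Omega^3}=\frac{16G}Q.$$
So each primal and slack coordinate in (6.3) is positive and no larger than before the correction. The gap is thus at most $G$. □

The initial gap is $3\Theta\le12nQ^2$, and each iteration multiplies $\mu$ by $1-1/(16\ell)$. Setting up (6.2) costs $\tilde O(nm^{\omega-1})$. Lemmas 10–12 now give the main result.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Fix $\varepsilon>0$, and let $0<\delta\le1$. Run Algorithm A on (6.2) from the starting point of Section 6 with $\mu=3\Theta/(m+1)$, and stop when $(m+1)\mu<\delta$. This deterministic method finds an interior feasible pair for $\langle P\rangle$ and $\langle D\rangle$ with duality gap less than $\delta$ in $O(\ell\log(n\Omega/\delta))$ iterations, where $\ell=O(\log 2n)$. Each iteration has an active set of $O(m\ell^4)$ constraints and uses*
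$$\tilde O\big(nm^{\omega-1}+nm^{4/3+\varepsilon}\big)$$
*operations in the model of Section 2.*

*In particular, suppose that the data are integers of length $L$, that $A$ has full row rank, and that both programs have interior points. Then a gap below $2^{-L}$ is reached in $O(\ell L)$ iterations and*
$$\tilde O\big((nm^{\omega-1}+nm^{4/3+\varepsilon})L\big)$$
*operations.*

**Remark 7.1** If $\omega>7/3$, we may take $\varepsilon=\omega-7/3$, and the total becomes $\tilde O(nm^{\omega-1}L)$. Up to logarithmic factors, one bit of accuracy then costs as much as forming a single normal matrix by square block products.

**Remark 7.2** Unlike the method of [22], ours uses the full matrix $H$ to select the active set. It forms this matrix only $\tilde O(L)$ times in the whole run. The active set serves to make the tableau narrow while keeping an optimal pair inside the simplex $\Delta$.

**Remark 7.3** The hidden constants and powers of $\log n$ are large. We make no claim about bit complexity or practical speed.

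## 8 Conclusion

An active set of nearly $m$ constraints can be selected deterministically at nearly the cost of one normal matrix. It is enough to express a long interior point step, and that step can be found with $\tilde O(nm^{4/3+\varepsilon})$ further operations. This takes the deterministic cost per bit below $nm^{3/2}$. It remains open whether the term $nm^{4/3+\varepsilon}$ can be removed when $\omega<7/3$.

## References

[1] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods," *COLT*, 2022.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, "More asymmetry yields faster matrix multiplication," *SODA*, 2025.

[3] N. Bansal and J. Spencer, "Deterministic discrepancy minimization," *Algorithmica* 67 (2013).

[4] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing* 41 (2012).

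[5] J. van den Brand, "A deterministic linear program solver in current matrix multiplication time," *SODA*, 2020; arXiv:1910.11957.

[6] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," *STOC*, 2021.

[7] J. R. Bunch and J. E. Hopcroft, "Triangular factorization and inversion by fast matrix multiplication," *Mathematics of Computation* 28 (1974).

[8] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, "Acceleration with a ball optimization oracle," *NeurIPS*, 2020.

[9] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Variance reduction for matrix games," arXiv:1907.02056, 2019.

[10] M. B. Cohen, Y. T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* 68 (2021).

[11] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *STOC*, 2015.

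[12] G. B. Dantzig and Y. Ye, "A build-up interior method for linear programming: affine scaling form," Technical Report, Stanford University, 1990.

[13] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403, 2026.

[14] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[15] M. Kojima, S. Mizuno and A. Yoshise, "A primal-dual interior point algorithm for linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming*, Springer, 1989.

[16] Y. T. Lee and A. Sidford, "Solving linear programs with sqrt(rank) linear system solves," arXiv:1910.08033, 2019.

[17] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390, 2026.

[18] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization* 15 (2004).

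[19] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, 2026.

[20] N. Srivastava, "On contact points of convex bodies," in: *Geometric Aspects of Functional Analysis*, Springer, 2012.

[21] A. L. Tits, P.-A. Absil and W. P. Woessner, "Constraint reduction for linear programs with many inequality constraints," *SIAM Journal on Optimization* 17 (2006).

[22] K. Tone, "An active-set strategy in interior point method for linear programming," Report 90-B-4, Saitama University, revised 1991; journal version in *Mathematical Programming* 59 (1993).

[23] P. M. Vaidya, "Speeding-up linear programming using fast matrix multiplication," *FOCS*, 1989.

[24] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming* 73 (1996).

[25] A. Wigderson and D. Xiao, "Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications," *Theory of Computing* 4 (2008).

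[26] A. Zouzias, "A matrix hyperbolic cosine algorithm and applications," *ICALP*, 2012.
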